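\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}
\title{Sharp second-order error bounds for accelerated Schr\"odinger-F\"ollmer samplers}
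\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger-F\"ollmer samplers draw from a distribution on $\R^d$ by discretizing a diffusion on the unit time interval. For their stochastic Runge-Kutta sampler (SRKSFS), Lin, Wang and Zhang proved an $L^2$-Wasserstein error bound of order $(dh)^{3/2}|\ln h|$, where $h$ is the step size. We show that the same algorithm has error $\cO(\min\{dh^2,h\})$, under weaker assumptions. If its $N$ steps are graded towards the terminal time, the error is $\cO(N^{-2})$ with a constant independent of the dimension. For this it suffices that the log-density of the target relative to the Gaussian is Lipschitz. We also prove lower bounds for the scheme. The rate $N^{-2}$ cannot be improved on any grid, and the uniform-grid bound is sharp jointly in $d$ and $h$ up to a factor $\sqrt{\ln(1+d)}$. The proofs represent the sampler as an It\^o process with adapted drift and estimate its weak error in a negative Sobolev norm. No time derivative of the drift has to be bounded.
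\end{abstract}

\section{Introduction}
Drawing samples from a distribution $\mu(\mathrm{d}x)\propto e^{-V(x)}\mathrm{d}x$ on $\R^d$ is a basic step in Bayesian computation and generative modeling. Langevin algorithms run an ergodic diffusion for a long time, which can be slow when $\mu$ has several modes. The Schr\"odinger-F\"ollmer diffusion \cite{Follmer} reaches $\mu$ exactly at time one. With a temperature $\beta>0$, as in \cite{WZ1}, it reads
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=f_\beta(t,X_t)\dd t+\sqrt\beta\dd W_t,\quad X_0=0,\qquad
f_\beta(t,\cdot)=\beta\nabla\log Q_{\beta(1-t)}g_\beta .
\end{equation}
Here $g_\beta=\mathrm{d}\mu/\mathrm{d}\mathcal N(0,\beta\mathbf I_d)$, and $Q_\tau\Psi(x)=\E\Psi(x+\sqrt\tau\xi)$ with $\xi\sim\mathcal N(0,\mathbf I_d)$.

Huang et al.\ \cite{Huang} discretized \eqref{eq:sde} by the Euler method and bounded the $L^2$-Wasserstein error by $\cO(\sqrt{dh})$. With more smoothness, Wang and Zhang obtained $\cO(dh)$ in that distance \cite{WZ1} and, most recently, $\cO(dh|\ln h|)$ in total variation \cite{WZ2}. Lin, Wang and Zhang \cite{LWZ} replaced the Euler step by the two-stage Runge-Kutta step \eqref{eq:scheme} below. Their main theorem \cite[Theorem 3.3]{LWZ} states that the output $Y_N$ of this sampler, called SRKSFS, satisfies
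\begin{equation}\label{eq:old}
\cW_2(\Law(Y_N),\mu)\le C(dh)^{3/2}|\ln h|,\qquad h=1/N.
\end{equation}
It assumes that $g_\beta$ and $\nabla g_\beta$ are Lipschitz, that $\inf g_\beta>0$, and that the drift has three bounded spatial derivatives and controlled time derivatives. To our knowledge, \eqref{eq:old} is the best bound available for this sampler. It is proved by a pathwise comparison, although only the law of $Y_N$ matters for sampling. This leaves a question open:

\medskip
\emph{How fast does the law of SRKSFS really converge, and must the rate depend on the dimension?}
\medskip

Our answer rests on two facts. First, the coefficients of SRKSFS make its internal stage and its output the values, at two times, of one Brownian motion with a bounded adapted drift. Second, the exact drift is a martingale along \eqref{eq:sde}, as is well known \cite{Follmer,Lehec}. Together they give an expansion of the weak error in which no trace of a derivative appears. Every term is bounded by Frobenius norms, and Gaussian smoothing controls these independently of $d$.

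Let $\cG_r$ be the class of targets for which the derivatives of $\log g_\beta$ of orders $1,\dots,r$ are bounded in operator norm (Assumption \ref{ass}). The targets of \cite{LWZ} lie in $\cG_4\subset\cG_3$. We prove the following, with constants independent of $d$.
\begin{itemize}
\item On the uniform grid (Theorem \ref{thm:main}),
\[
\cW_2(\Law(Y_N),\mu)\le Ch\min\{1,dh\}^{(r-1)/2},\qquad \mu\in\cG_r,\quad r=1,2,3.
\]
Thus \eqref{eq:old} improves to $C\min\{dh^2,h\}$. Even $r=2$ gives $C\sqrt d\,h^{3/2}$.
\item On a graded grid, such as $t_n=1-(1-n/N)^3$, the error is at most $CN^{-2}$ for every $\mu\in\cG_1$. With stronger grading, the $\chi^2$-divergence is $\cO(N^{-4})$, with a constant polynomial in the Lipschitz constant (Theorem \ref{thm:main}).
\item In the worst case the Wasserstein bounds are attained. The only gap is a factor of at most $\sqrt{\ln(1+d)}$, for $r\ge3$ on the uniform grid (Theorem \ref{thm:lower}). In particular, further smoothness does not give dimension-free second order on the uniform grid.
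\item A Monte Carlo drift based on $M$ samples adds $C/M$ to the Wasserstein bounds, in place of the term $C\sqrt{d/M}$ in \cite{LWZ} (Theorem \ref{thm:mc}).
\end{itemize}

Several ideas used here come from earlier work. Weak error analysis through the Kolmogorov equation is classical, as is weak order two for schemes of this type with smooth data in a fixed dimension \cite{MT,TT}. We pass from weak errors to $\cW_2$ by Peyre's inequality \cite{Peyre}. Wasserstein rates better than those of pathwise comparison were found for the Euler scheme in \cite{AJK}, and for Langevin midpoint methods in \cite{CCLZ}. Dimension-free heat flow estimates for log-Lipschitz perturbations appear in \cite{BP,FMS}. Graded grids are a standard remedy for terminal singularities \cite{GM}.

For score-based diffusion models, stochastic Runge-Kutta samplers are studied in \cite{WCW}, and a second-order Wasserstein bound for Heun's ODE sampler is given in \cite{BB}. Algorithms based on collocation \cite{GCS} or rejection sampling \cite{CCDR} reach polylogarithmic dependence on the accuracy. Those are different algorithms, and our optimality statements concern SRKSFS only.

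Section \ref{sec:sfp} gives regularity estimates for the diffusion. Section \ref{sec:sfs} contains the upper and lower error bounds, and Section \ref{sec:end} concludes. Two auxiliary proofs are in the appendices.

\section{The Schr\"odinger-F\"ollmer diffusion}\label{sec:sfp}
\subsection{Notation}
For vectors, matrices and tensors, $\ip{\cdot}{\cdot}$ and $|\cdot|$ denote the Euclidean (Frobenius) inner product and norm. For a tensor $A$ of order $j\ge1$, $\|A\|_\op$ is the supremum of $|A[y_1,\dots,y_j]|$ over unit vectors, so $|A|\le d^{(j-1)/2}\|A\|_\op$. We write $\nu(\psi)=\int\psi\dd\nu$ and $\chi^2(\nu|\mu)=\int(\mathrm{d}\nu/\mathrm{d}\mu-1)^2\dd\mu$. The $L^2$-Wasserstein distance is $\cW_2$, and $\|\zeta\|_p=(\E|\zeta|^p)^{1/p}$.

A constant $c$ may depend on the order of a derivative, on a moment exponent and on the grading exponent $\gamma$ introduced below. A constant $C$ may also depend on the number $L$ in Assumption \ref{ass}. Neither depends on $d$, $N$ or $M$. We use the Burkholder-Davis-Gundy (BDG) inequality in its dimension-free form
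\[
\Big\|\int_q^sA_w\dd W_w\Big\|_p\le c\Big(\int_q^s\|A_w\|_p^2\dd w\Big)^{1/2},\qquad p\ge2.
\]

\subsection{The process and the regularity of its drift}
Put $g(x)=g_\beta(\sqrt\beta x)$. Dividing the state by $\sqrt\beta$ turns \eqref{eq:sde}, and each sampler below, into its version with temperature one and density ratio $g$. We therefore take $\beta=1$ and write $f=f_1$. For general $\beta$, all Wasserstein bounds are multiplied by $\sqrt\beta$.

\begin{assumption}\label{ass}
For an integer $r\ge1$ and a number $L\ge0$, the function $\log g$ is of class $\mathcal C^{r-1}$, and $\nabla^j\log g$ is $L$-Lipschitz in operator norm for $j=0,\dots,r-1$. We then write $\mu\in\cG_r=\cG_r(d,L)$.
\end{assumption}

Assumption 2.2 of \cite{LWZ} says that $g$ and $\nabla g$ are $L_g$-Lipschitz and that $g\ge\rho>0$. It implies $\mu\in\cG_2$ with $L=L_g/\rho+L_g^2/\rho^2$. Since $f(1,\cdot)=\nabla\log g$, adding Assumption 3.1 of \cite{LWZ} gives $\mu\in\cG_4$, again with $L$ independent of $d$.

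Let $\mu\in\cG_1$. For a bounded Borel function $\Psi$ with values in a Euclidean space, set
\[
u(t,\cdot)=Q_{1-t}g,\qquad P_t\Psi=\frac{Q_{1-t}(g\Psi)}{Q_{1-t}g},\qquad
\cL=\partial_t+\tfrac12\Delta+\ip{f}{\nabla}.
\]
Since $g$ grows at most exponentially, $u$ and $P_t\Psi$ are smooth for $t<1$. Both $u$ and $uP_t\Psi$ solve the backward heat equation, so $\cL P_t\Psi=0$. In particular,
\begin{equation}\label{eq:mart}
f(t,\cdot)=P_t(\nabla\log g),\qquad |f|\le L,\qquad \cL f=0 .
\end{equation}
Let $X$ be the coordinate process on $\mathcal C([0,1],\R^d)$, with filtration $(\mathcal F_t)$. Let $\PP$ have density $g(X_1)$ with respect to Wiener measure. By Girsanov's theorem, $W_t=X_t-\int_0^tf(s,X_s)\dd s$ is a $\PP$-Brownian motion, so $X$ solves \eqref{eq:sde}. Moreover $X_t\sim u(t,\cdot)\,\mathcal N(0,t\mathbf I_d)$ and $\E[\Psi(X_1)|\mathcal F_t]=P_t\Psi(X_t)$. For a function $U$ of $(t,x)$ we abbreviate $U_t=U(t,X_t)$.

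The following smoothing estimates are proved in Appendix \ref{app:smooth}.

\begin{proposition}\label{prop:smooth}
Let $\mu\in\cG_1$, $t\in[0,1)$ and $\tau=1-t$. For bounded $\Psi$ and $j\ge0$,
\begin{equation}\label{eq:sm1}
|\nabla^jP_t\Psi|\le c\,(\tau^{-1}+L^2)^{j/2}\,(P_t|\Psi|^2)^{1/2}.
\end{equation}
If $\Psi$ is also Lipschitz and $j\ge1$, then
\begin{equation}\label{eq:sm2}
|\nabla^jP_t\Psi|\le C\tau^{(1-j)/2}\,(P_t|\nabla\Psi|^2)^{1/2}.
\end{equation}
The constants do not depend on the dimension of the range of $\Psi$.
\end{proposition}

Hence all spatial derivatives of $f$ and of $P_t\Psi$ are bounded on $[0,t']\times\R^d$ for $t'<1$. This justifies taking expectations in the It\^o formulas below.

Write $J=\nabla f$ and $T=\nabla^2f$. These tensors are symmetric, being derivatives of $\log u$. With summation over repeated indices, we have
\begin{equation}\label{eq:rules}
\cL\partial_iv=\partial_i\cL v-J_{ik}\partial_kv,\qquad
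\cL(vv')=v\cL v'+v'\cL v+\ip{\nabla v}{\nabla v'} .
\end{equation}
Together with $\cL f=0$, this gives
\begin{equation}\label{eq:LJ}
\cL J=-J^2,\qquad \cL T_{ijl}=-J_{ik}T_{kjl}-J_{jk}T_{ikl}-J_{lk}T_{ijk}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\tau=1-t>0$.
\begin{enumerate}
\item[(i)] If $\mu\in\cG_1$, then $|\nabla^jf|\le cL(\tau^{-1}+L^2)^{j/2}$.
\item[(ii)] If $\mu\in\cG_2$, then $\|J\|_\op\le C$, $|J|\le C\sqrt d$ and $|T|\le C\sqrt{d/\tau}$.
\item[(iii)] If $\mu\in\cG_3$, then $|T|\le Cd$ and $\int_0^1\|\nabla T_s\|_2^2\dd s\le Cd^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:mart} and \eqref{eq:sm1}. For (ii), write
\[
J=P_tA-f\otimes f,\qquad A=\nabla^2\log g+(\nabla\log g)^{\otimes2}.
\]
This bounds $\|J\|_\op$, and hence $|J|$. The bound on $T$ is \eqref{eq:sm2} with $\Psi=\nabla\log g$ and $j=2$.

In case (iii) we have $|\nabla A|\le Cd$. So \eqref{eq:sm2} gives $|T|\le|\nabla P_tA|+2|f||J|\le Cd$. By It\^o's formula and \eqref{eq:LJ}, for every $t<1$,
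\[
\int_0^t\E|\nabla T_s|^2\dd s\le\E|T_t|^2+6\int_0^t\E\big[\|J_s\|_\op|T_s|^2\big]\dd s\le Cd^2.\qedhere
\]
\end{proof}

The next lemma is Peyre's inequality \cite[Theorem 1]{Peyre}. We recall its proof by duality (cf.\ \cite{Ledoux}), which shows that bounded Lipschitz test functions suffice.

\begin{lemma}\label{lem:peyre}
Let $\mu,\nu$ be absolutely continuous probability measures with finite second moments. If $|\nu(\psi)-\mu(\psi)|\le\eta\|\nabla\psi\|_{L^2(\mu)}$ for all bounded Lipschitz $\psi$, then $\cW_2(\nu,\mu)\le2\eta$.
\end{lemma}
\begin{proof}
The Hopf-Lax function $\psi_s(x)=\inf_y\{\psi(y)+|x-y|^2/(2s)\}$ is bounded and Lipschitz in $(s,x)$. It satisfies $\partial_s\psi_s=-\frac12|\nabla\psi_s|^2$ almost everywhere. Put $m_s=(1-s)^2\mu+(1-(1-s)^2)\nu$ and $y_s=(1-s)\|\nabla\psi_s\|_{L^2(\mu)}$. For almost every $s$,
\[
\tfrac{\mathrm{d}}{\mathrm{d}s}m_s(\psi_s)\le-\tfrac12y_s^2+2\eta y_s\le2\eta^2 .
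\]
Thus $\nu(\psi_1)-\mu(\psi)\le2\eta^2$. By Kantorovich duality, the supremum of the left side over $\psi$ is $\frac12\cW_2(\nu,\mu)^2$.
\end{proof}

\section{Error bounds for accelerated Schr\"odinger-F\"ollmer samplers}\label{sec:sfs}
\subsection{The sampler with exact drift}
Given a grid $0=t_0<\dots<t_N=1$, put
\[
h_n=t_{n+1}-t_n,\qquad s_n=t_n+\tfrac34h_n,\qquad \tau_n=1-t_n.
\]
SRKSFS \cite[(3.9)--(3.10)]{LWZ} starts from $Y_0=0$ and iterates
\begin{equation}\label{eq:scheme}
\begin{aligned}
H_n&=Y_n+\tfrac34h_nf(t_n,Y_n)+\tfrac{3}{2h_n}\Delta Z_n,\\
Y_{n+1}&=Y_n+\tfrac13h_nf(t_n,Y_n)+\tfrac23h_nf(s_n,H_n)+\Delta W_n,
\end{aligned}
\end{equation}
where $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\Delta Z_n=\int_{t_n}^{t_{n+1}}(t_{n+1}-s)\dd W_s$.

We first realize the law of this chain by a change of measure. Define
\begin{equation}\label{eq:b}
b_s=\begin{cases}f_{t_n},&t_n\le s<s_n,\\[2pt]
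\frac83f_{s_n}-\frac53f_{t_n},&s_n\le s<t_{n+1},\end{cases}
\qquad e_s=b_s-f_s .
\end{equation}
Both processes are adapted, and $|e_s|\le6L$. Set
\[
R_t=\exp\Big(\int_0^t\ip{e_s}{\mathrm{d}W_s}-\frac12\int_0^t|e_s|^2\dd s\Big),\qquad
\hP=R_1\PP,\qquad \hW_t=W_t-\int_0^te_s\dd s .
\]
Under $\hP$, the process $\hW$ is a Brownian motion and $\mathrm{d}X_s=b_s\dd s+\mathrm{d}\hW_s$. We write $\hE$ and $\|\cdot\|_{p,\hP}$ for expectations and norms under $\hP$. The bound on $e$ gives $\|R_t\|_4\le C$, and H\"older's inequality gives
\begin{equation}\label{eq:transfer}
\|\zeta\|_{3/2,\hP}\le\|R_1\|_4^{2/3}\|\zeta\|_2 .
\end{equation}
For a bounded Lipschitz function $\psi:\R^d\to\R$, we use the notation
\[
\phi(t,\cdot)=P_t\psi,\qquad G=\nabla\phi,\qquad S=\nabla^2\phi,\qquad
\Gamma=\ip JS,\qquad \Theta=\ip T{\nabla^3\phi}.
\]

\begin{lemma}\label{lem:rep}
Let $\mu\in\cG_1$. The law of $X_1$ under $\hP$ is $\Law(Y_N)$, and
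\[
\E\psi(Y_N)-\mu(\psi)=\sum_{n=0}^{N-1}\cE_n,\qquad
\cE_n:=\int_{t_n}^{t_{n+1}}\hE\ip{e_s}{G_s}\dd s .
\]
\end{lemma}
\begin{proof}
Let $\zeta_n=\frac3{2h_n}\Delta Z_n$. Its covariance matrix and its cross-covariance with $\Delta W_n$ both equal $\frac34h_n\mathbf I_d$. So $\zeta_n$ and $\Delta W_n-\zeta_n$ have the joint law of Brownian increments over $[t_n,s_n]$ and $[s_n,t_{n+1}]$. From \eqref{eq:scheme},
\begin{align*}
H_n-Y_n&=\tfrac34h_nf(t_n,Y_n)+\zeta_n,\\
Y_{n+1}-H_n&=\tfrac14h_n\big(\tfrac83f(s_n,H_n)-\tfrac53f(t_n,Y_n)\big)+\Delta W_n-\zeta_n .
\end{align*}
The values $X_{t_n},X_{s_n},X_{t_{n+1}}$ obey the same recursion under $\hP$. This proves the first claim.

Since $\cL\phi=0$, we have $\mathrm{d}\phi_s=\ip{G_s}{e_s\dd s+\mathrm{d}\hW_s}$. Here $G$ is bounded by \eqref{eq:sm2}, $\phi$ is continuous up to $t=1$, and $\phi_0=\mu(\psi)$. Taking expectations proves the second claim.
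\end{proof}

We now expand $\cE_n$. On the $n$-th step put $D_s=f_s-f_{t_n}$. Since $\cL f=0$,
\begin{equation}\label{eq:D}
\mathrm{d}D_s=J_s\dd W_s=J_s(e_s\dd s+\mathrm{d}\hW_s),\qquad
e_s=\tfrac83\mathbf 1_{\{s\ge s_n\}}D_{s_n}-D_s .
\end{equation}
Let $t_n\le q\le s<t_{n+1}$, and let $U$ be either $G$ or $JG$. It\^o's formula for $w\mapsto\ip{D_{q\wedge w}}{U_w}$ gives
\begin{equation}\label{eq:product}
\begin{aligned}
\hE\ip{D_q}{U_s}&=\int_{t_n}^q\hE\big[\ip{J_w}{\nabla U_w}+\ip{J_we_w}{U_w}\big]\dd w\\
&\quad+\int_{t_n}^s\hE\ip{D_{q\wedge w}}{(\cL U)_w+(\nabla U_w)e_w}\dd w .
\end{aligned}
\end{equation}
By \eqref{eq:rules}, $\cL G=-JG$. Hence $\hE\ip{D_q}{G_s}=\int_{t_n}^q\hE\Gamma_w\dd w+\varrho(q,s)$, where
\begin{equation}\label{eq:rho}
\varrho(q,s)=\int_{t_n}^q\hE\ip{e_w}{J_wG_w}\dd w
+\int_{t_n}^s\hE\ip{D_{q\wedge w}}{S_we_w-J_wG_w}\dd w .
\end{equation}
Insert the expression \eqref{eq:D} for $e_s$ into $\cE_n$ and apply Fubini's theorem. Whenever $\hE\Gamma_w$ is integrable over the step, we obtain
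\begin{equation}\label{eq:first}
\Big|\cE_n-\int_{t_n}^{t_{n+1}}k_n(w)\,\hE\Gamma_w\dd w\Big|\le2h_n\sup_{q\le s}|\varrho(q,s)|,
\end{equation}
where $k_n(w)=\frac23h_n\mathbf 1_{\{w<s_n\}}-(t_{n+1}-w)$. Note that $|k_n|\le h_n$.

Let $K_n(s)=\int_s^{t_{n+1}}k_n(w)\dd w$. At $s=t_n+yh_n$, it equals $h_n^2(y/3-y^2/2)$ for $y\le3/4$ and $-h_n^2(1-y)^2/2$ for $y\ge3/4$. Therefore
\begin{equation}\label{eq:K}
K_n(t_n)=K_n(t_{n+1})=0,\qquad |K_n|\le\frac{h_n^2}{18},\qquad
\int_{t_n}^{t_{n+1}}K_n(s)\dd s=\frac{h_n^3}{48}.
\end{equation}
The next lemma identifies the leading local error. It is used for both the upper and the lower bounds.

\begin{lemma}\label{lem:local}
Let $\mu\in\cG_1$. Assume that $n\le N-2$, or that $\log g$ and $\psi$ have bounded derivatives of all orders. Let $a,\vartheta,\kappa,\Lambda>0$ satisfy $\sqrt{h_n}\max\{a,\kappa,L\}\le\Lambda$. Suppose that, for all $s\in[t_n,t_{n+1}]$,
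\[
\sup_x|\nabla^jf(s,x)|\le a\kappa^j\quad(j=1,2),\qquad
\|\nabla^j\phi_s\|_{3/2,\hP}\le\vartheta\kappa^{j-1}\quad(j=1,2,3).
\]
Then, with $c_\Lambda$ depending only on $\Lambda$,
\begin{gather}
\Big|\cE_n-\int_{t_n}^{t_{n+1}}K_n(s)\,\hE\Theta_s\dd s\Big|\le c_\Lambda\,a^2\vartheta\kappa^3h_n^3,\label{eq:local1}\\
|\cE_n|\le c_\Lambda\,a\vartheta(a+\kappa)\kappa^3h_n^3.\label{eq:local2}
\end{gather}
\end{lemma}
\begin{proof}
Write $h=h_n$ and $B=a^2\vartheta\kappa^3$. All norms in this proof are taken under $\hP$. By \eqref{eq:D}, BDG and $|e|\le6L$,
\begin{equation}\label{eq:De}
\|D_s\|_6+\|e_s\|_6\le c\,a\kappa(\sqrt h+Lh)\le c_\Lambda a\kappa\sqrt h .
\end{equation}
Let $U=JG$. By \eqref{eq:rules} and \eqref{eq:LJ}, $(\cL U)_i=-2(J^2G)_i+T_{ijk}S_{jk}$. Thus
\[
\|U_s\|_{3/2}\le a\vartheta\kappa,\qquad
\|\nabla U_s\|_{3/2}\le2a\vartheta\kappa^2,\qquad
\|(\cL U)_s\|_{3/2}\le a\vartheta\kappa^2(2a+\kappa).
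\]
By H\"older's inequality, the four expectations under the integrals in \eqref{eq:product} are bounded, in order, by $c_\Lambda B$ times
\[
1,\qquad a\sqrt h,\qquad (2a+\kappa)\sqrt h,\qquad a\kappa h .
\]
Each of these is at most $c_\Lambda$. So $|\hE\ip{D_q}{J_sG_s}|\le c_\Lambda Bh$ for all $q\le s$. By \eqref{eq:D}, the same bound holds for $\hE\ip{e_s}{J_sG_s}$. Also $|\hE\ip{D_q}{S_se_s}|\le c_\Lambda Bh$ by \eqref{eq:De}. Hence $|\varrho(q,s)|\le c_\Lambda Bh^2$, and the right side of \eqref{eq:first} is at most $c_\Lambda Bh^3$.

Next, $k_n=-K_n'$ and $K_n$ vanishes at both ends of the step. Integration by parts gives
\[
\int_{t_n}^{t_{n+1}}k_n(s)\,\hE\Gamma_s\dd s
=\int_{t_n}^{t_{n+1}}K_n(s)\,\hE\big[(\cL\Gamma)_s+\ip{\nabla\Gamma_s}{e_s}\big]\dd s .
\]
From \eqref{eq:rules}, $\cL S_{ij}=-T_{ijk}G_k-(JS+SJ)_{ij}$. With \eqref{eq:LJ} this yields
\[
\cL\Gamma=\Theta-3\ip{J^2}S-J_{ij}T_{ijk}G_k .
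\]
So $|\hE[(\cL\Gamma)_s-\Theta_s]|\le4B$. Moreover $\|\nabla\Gamma_s\|_{3/2}\le2a\vartheta\kappa^3$, so $|\hE\ip{\nabla\Gamma_s}{e_s}|\le c_\Lambda B$ by \eqref{eq:De}. This proves \eqref{eq:local1}. Finally, $|\hE\Theta_s|\le a\vartheta\kappa^4$ gives \eqref{eq:local2}.
\end{proof}

We use the grids
\begin{equation}\label{eq:grid}
t_n=1-(1-n/N)^\gamma,\qquad \gamma\ge1 .
\end{equation}
The choice $\gamma=1$ is the uniform grid of \cite{LWZ}, with step $h=1/N$. Every choice costs $2N$ drift evaluations.

\begin{thm}[Main result: upper bounds with exact drift]\label{thm:main}
Let $Y_N$ be given by \eqref{eq:scheme} on the grid \eqref{eq:grid}.
\begin{enumerate}
\item[(i)] If $\gamma=1$, $r\in\{1,2,3\}$ and $\mu\in\cG_r(d,L)$, then
\[
\cW_2(\Law(Y_N),\mu)\le Ch\min\{1,dh\}^{(r-1)/2}.
\]
\item[(ii)] If $\gamma>2$ and $\mu\in\cG_1(d,L)$, then
\[
\cW_2(\Law(Y_N),\mu)\le CN^{-2}.
\]
\item[(iii)] If $\gamma>4$, $\mu\in\cG_1(d,L)$ and $N\ge(1+L)^4$, then
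\[
\chi^2(\Law(Y_N)|\mu)^{1/2}\le c\,(1+L)^6N^{-2}.
\]
\end{enumerate}
Here $C$ depends only on $L$ and $\gamma$, and $c$ depends only on $\gamma$.
\end{thm}
\begin{proof}
If $L=0$ the scheme is exact, so let $L>0$. With $m=N-n$, the grid satisfies
\begin{equation}\label{eq:gridfacts}
\tau_n=(m/N)^\gamma,\qquad h_n\le\min\{\tau_n,\gamma\tau_n/m\},\qquad
\tau_{n+1}\ge2^{-\gamma}\tau_n\quad(n\le N-2).
\end{equation}
By Lemma \ref{lem:rep}, $\Law(Y_N)$ has a density and a finite second moment. For (i) and (ii), Lemma \ref{lem:peyre} shows that it is enough to bound $\sum_n|\cE_n|$ when $\|\nabla\psi\|_{L^2(\mu)}=1$. For such $\psi$, \eqref{eq:sm2} and \eqref{eq:transfer} give
\begin{equation}\label{eq:phi}
\|\nabla^j\phi_s\|_2+\|\nabla^j\phi_s\|_{3/2,\hP}\le C(1-s)^{(1-j)/2},\qquad j=1,2,3.
\end{equation}

\emph{Step 1: part (ii), and part (i) for $r=1,2$.}
Put $\alpha_n=1$ if we only assume $\mu\in\cG_1$, and $\alpha_n=\min\{1,\sqrt{d\tau_n}\}$ if we assume $\mu\in\cG_2$. Let $n\le N-2$. By Lemma \ref{lem:drift}, \eqref{eq:gridfacts} and \eqref{eq:phi}, Lemma \ref{lem:local} applies with
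\begin{equation}\label{eq:par}
a=C\alpha_n,\qquad\kappa=\tau_n^{-1/2},\qquad\vartheta=C,\qquad\Lambda=C .
\end{equation}
It gives
\begin{equation}\label{eq:En}
|\cE_n|\le C\alpha_nh_n^3\tau_n^{-2}.
\end{equation}
On the last step $h_n=\tau_n$. There $|e_s|\le6L$, and for $\mu\in\cG_2$ we also have $\|e_s\|_{3,\hP}\le C\sqrt{dh_n}$ by \eqref{eq:D} and BDG. Hence
\[
|\cE_n|\le h_n\sup_s\|e_s\|_{3,\hP}\|G_s\|_{3/2,\hP}\le C\alpha_nh_n,
\]
so \eqref{eq:En} holds for $n=N-1$ too. Summing and using $\alpha_n\le1$, we get
\[
\sum_n|\cE_n|\le CN^{-\gamma}\sum_{m=1}^Nm^{\gamma-3}.
\]
This is at most $CN^{-2}$ for $\gamma>2$, and at most $Ch$ for $\gamma=1$. If $\gamma=1$ and $\mu\in\cG_2$, then $\alpha_n\le\sqrt{dmh}$ also gives
\[
\sum_n|\cE_n|\le C\sqrt d\,h^{3/2}\sum_{m\ge1}m^{-3/2}\le C\sqrt d\,h^{3/2}.
\]

\emph{Step 2: preparations for $r=3$.}
Let $\gamma=1$ and $\mu\in\cG_3$. By Step 1 we may assume $dh<1$, so that $N\ge2$. We must show $\sum_n|\cE_n|\le Cdh^2$.

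Since $|J|\le C\sqrt d$, the $L^6$ norms of $D_s$ and $e_s$ are at most $C\sqrt{dh}$ under both $\PP$ and $\hP$. By It\^o's isometry,
\[
\|R_1-1\|_2^2=\int_0^1\E[R_s^2|e_s|^2]\dd s\le\int_0^1\|R_s\|_4^2\|e_s\|_4^2\dd s\le Cdh .
\]
Therefore
\begin{equation}\label{eq:switch}
|\hE\zeta-\E\zeta|\le C\sqrt{dh}\,\|\zeta\|_2 .
\end{equation}
It\^o's formula gives $\frac{\mathrm{d}}{\mathrm{d}s}\E|G_s|^2=\E[|S_s|^2-2\ip{G_s}{J_sG_s}]$. With \eqref{eq:phi} and $\|J\|_\op\le C$, this yields
\begin{equation}\label{eq:energy}
\int_0^1\|S_s\|_2^2\dd s\le C .
\end{equation}

We also need an integration by parts in space. For $0<s<1$, the $\PP$-density of $X_s$ is $e^{-F}$ with $\nabla^2F=s^{-1}\mathbf I_d-J(s,\cdot)\le Cs^{-1}\mathbf I_d$. Let the vector field $A$ and the function $v$ be smooth and bounded, with bounded derivatives. Put $A^*=\ip{\nabla F}A-\operatorname{div}A$. Integrating by parts, and evaluating all functions at $X_s$, we have
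\[
\E\ip A{\nabla v}=\E[vA^*],\qquad
\E(A^*)^2=\E\big[\operatorname{tr}((\nabla A)^2)+\ip A{\nabla^2F\,A}\big].
\]
Apply this to each component and use the Cauchy-Schwarz inequality. For tensor fields $A$ and $v$ whose orders differ by one, we get
\begin{equation}\label{eq:ibp}
|\E\ip A{\nabla v}|\le\|v\|_2\big(\|\nabla A\|_2+Cs^{-1/2}\|A\|_2\big).
\end{equation}

\emph{Step 3: part (i) for $r=3$.}
Use \eqref{eq:local1} with the parameters \eqref{eq:par}. Since $\alpha_n^2\le d\tau_n$,
\[
\sum_{n\le N-2}|\cE_n|\le h^2\int_0^{1-h}|\hE\Theta_s|\dd s+Cdh^3\sum_n\tau_n^{-1/2}.
\]
The last term is at most $Cdh^2$. By Lemma \ref{lem:drift}(ii) and \eqref{eq:phi}, $\|\Theta_s\|_2\le C\sqrt d\,(1-s)^{-3/2}$. So \eqref{eq:switch} gives
\[
\int_0^{1-h}|\hE\Theta_s-\E\Theta_s|\dd s\le C\sqrt{dh}\,\sqrt{d/h}=Cd .
\]
Next apply \eqref{eq:ibp} with $A=T$ and $v=S$. By Lemma \ref{lem:drift}(iii), \eqref{eq:phi} and \eqref{eq:energy},
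\[
\int_0^1|\E\Theta_s|\dd s\le\int_0^1\|S_s\|_2\|\nabla T_s\|_2\dd s
+Cd\int_0^1\frac{\mathrm{d}s}{\sqrt{s(1-s)}}\le Cd .
\]
Thus the steps $n\le N-2$ contribute at most $Cdh^2$.

On the last step $w\ge1/2$. So \eqref{eq:ibp} with $A=J$ and $v=G$ gives $|\E\Gamma_w|\le Cd$. Since $\|\Gamma_w\|_2\le C\sqrt{d/(1-w)}$, it follows from \eqref{eq:switch} that
\[
|\hE\Gamma_w|\le Cd\big(1+\sqrt{h/(1-w)}\big).
\]
Directly from \eqref{eq:rho}, using $\|J\|_\op\le C$, \eqref{eq:phi} and the $L^6$ bounds of Step 2,
\[
|\varrho(q,s)|\le C\int_{1-h}^1\Big(\sqrt{dh}+\frac{dh}{\sqrt{1-w}}\Big)\dd w\le Cdh .
\]
Now \eqref{eq:first} gives $|\cE_{N-1}|\le Cdh^2$. This completes (i).

\emph{Step 4: part (iii).}
Put $\ell=1+L$ and $\kappa_n^2=\tau_n^{-1}+L^2\le\ell^2/\tau_n$. Since $h_n\le\gamma/N$, we have $L^2h_n\le\gamma$ and $h_n\kappa_n^2\le1+\gamma$.

We first bound $\|R_1\|_4$ independently of $L$. Write $\E_n=\E[\,\cdot\,|\mathcal F_{t_n}]$. On the $n$-th step,
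\[
\E_n(R_s/R_{t_n})^8\le e^{cL^2h_n}\le c,\qquad
(\E_n|e_s|^4)^{1/2}\le cL^2\kappa_n^2h_n .
\]
For $n\le N-2$, the second bound follows from \eqref{eq:D}, Lemma \ref{lem:drift}(i) and the conditional BDG inequality. For $n=N-1$, it follows from $|e|\le6L$ and $\kappa_n^2h_n\ge1$. It\^o's formula now gives
\[
\E_n(R_{t_{n+1}}/R_{t_n})^4=1+6\int_{t_n}^{t_{n+1}}\E_n\big[(R_s/R_{t_n})^4|e_s|^2\big]\dd s
\le1+c\,\ell^4h_n^2/\tau_n .
\]
By \eqref{eq:gridfacts}, $\sum_nh_n^2/\tau_n\le\gamma^2/N$. Hence $\E R_1^4\le\exp(c\ell^4/N)\le c$.

Now let $\psi$ be bounded and Lipschitz with $\|\psi\|_{L^2(\mu)}\le1$. By \eqref{eq:sm1} and \eqref{eq:transfer},
\[
\|\nabla^j\phi_s\|_{3/2,\hP}\le c\,((1-s)^{-1}+L^2)^{j/2}.
\]
For $n\le N-2$, apply \eqref{eq:local2} with $a=cL$, $\kappa=\kappa_n$, $\vartheta=c\kappa_n$ and $\Lambda=c$. This gives
\[
|\cE_n|\le cL\kappa_n^5h_n^3\le c\,\ell^6h_n^3\tau_n^{-5/2}.
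\]
On the last step, $|\cE_n|\le6L\int_{t_n}^1\hE|G_s|\dd s\le c\,\ell^2\sqrt{h_n}$, so the final bound holds there as well. Therefore, since $\gamma>4$,
\[
|\E\psi(Y_N)-\mu(\psi)|\le c\,\ell^6N^{-\gamma/2}\sum_{m=1}^Nm^{\gamma/2-3}\le c\,\ell^6N^{-2}.
\]
The density of $\Law(Y_N)$ with respect to $\mu$ is $x\mapsto\E[R_1|X_1=x]$, which lies in $L^2(\mu)$. Bounded Lipschitz functions are dense in $L^2(\mu)$. Taking the supremum over $\psi$ proves (iii).
\end{proof}

Part (iii) also gives order $N^{-2}$ in total variation and order $N^{-4}$ in relative entropy. The constants that our proof gives in (i) and (ii) are exponential in $L^2$. The constant in \eqref{eq:old} is likewise exponential in the squared Lipschitz constant of the drift. Theorem \ref{thm:main} concerns the law of $Y_N$, so it is consistent with the mean-square order $3/2$ observed in \cite{LWZ}.

\subsection{Optimality of the bounds with exact drift}
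For a given grid, define the worst-case error of \eqref{eq:scheme} by
\[
\mathsf{Err}_r=\sup_{\mu\in\cG_r(d,L)}\cW_2(\Law(Y_N),\mu).
\]
We bound it from below by perturbing the Gaussian with eigenfunctions of the Laplacian. For a function that is periodic in each coordinate, $\Av$ denotes its mean over a period cell.

\begin{lemma}\label{lem:eigen}
There is an absolute constant $c_*>0$ with the following property. Let $\kappa\ge1$ and $\lambda=\kappa^2/9$, and let the grid satisfy $\max_nh_n\le\kappa^{-2}$. Let $v$ be a trigonometric polynomial, periodic in each coordinate, with
\[
\Delta v=-\lambda v,\qquad|v|\le1,\qquad|\nabla v|\le1 .
\]
Put $\sigma^2=\Av|\nabla v|^2$, and let $0<\delta\le\min\{1/2,c_*\sigma^2\kappa\}$. With $v^\theta=v(\cdot+\theta)$, let $\mu^\theta$ be the target with $g\propto1+\delta v^\theta$. Let $\nu^\theta$ be the corresponding law of $Y_N$, and put $\psi^\theta=v^\theta/(1+\delta v^\theta)$. Then
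\begin{equation}\label{eq:eigen}
\Av_\theta\big[\nu^\theta(\psi^\theta)-\mu^\theta(\psi^\theta)\big]
\ge c_*\delta\sigma^2\kappa^4\sum_{n=0}^{N-1}h_n^3e^{-\lambda\tau_n}.
\end{equation}
On the uniform grid, the right side is at least $\frac13c_*\delta\sigma^2\kappa^2h^2$.
\end{lemma}
\begin{proof}
The targets lie in $\cG_1(d,1)$, and $Q_\tau v=e^{-\lambda\tau/2}v$. Apply \eqref{eq:sm1} with $g\equiv1$, $\Psi=\nabla v$ and $\tau=\kappa^{-2}$. This gives $|\nabla^jv|\le c\kappa^{j-1}$ for $j\ge1$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\Av|\nabla^3v|^2=\lambda^2\sigma^2,\qquad\Av|v|\le\sigma/\sqrt\lambda\le3/\kappa .
\end{equation}
Put $\eta(s)=e^{-\lambda(1-s)/2}$ and $z=\eta(s)v^\theta$. Then
\[
f=\delta\nabla\big(\Phi_1(z)\big),\qquad\phi=\Phi_2(z),\qquad
\Phi_1(z)=\frac{\log(1+\delta z)}\delta,\quad\Phi_2(z)=\frac z{1+\delta z}.
\]
On $[-1,1]$ we have $|\Phi_i'(z)-1|\le c\delta|z|$ and $|\Phi_i''|+|\Phi_i'''|\le c\delta$. By the chain rule,
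\[
|\nabla^jf|\le c\delta\eta(s)\kappa^j,\qquad|\nabla^{j+1}\phi|\le c\eta(s)\kappa^j,\qquad j=0,1,2,
\]
and $|\nabla^3(\Phi_i(z))-\nabla^3z|\le c\delta\eta(s)(\kappa^2|v^\theta|+\kappa)$. Consequently
\begin{equation}\label{eq:Theta}
|\Theta|\le c\delta\eta(s)^2\kappa^4,\qquad
\big|\Theta-\delta\eta(s)^2|\nabla^3v^\theta|^2\big|\le c\delta^2\eta(s)^2(\kappa^4|v^\theta|+\kappa^3).
\end{equation}

Since $\eta$ is increasing, $|b_s|\le c\delta\eta(s)$. The relative entropy of $\hP$ with respect to Wiener measure is therefore $\frac12\hE\int_0^1|b_s|^2\dd s\le c\delta^2\kappa^{-2}$. By Pinsker's inequality and \eqref{eq:Theta}, replacing $\hP$ by Wiener measure changes $\hE\Theta_s$ by at most $c\delta^2\eta(s)^2\kappa^3$. Wiener measure does not depend on $\theta$, so we can average over $\theta$ inside its expectation. By \eqref{eq:parseval} and \eqref{eq:Theta},
\[
\big|\Av_\theta\hE\Theta_s-\delta\eta(s)^2\lambda^2\sigma^2\big|\le c\delta^2\eta(s)^2\kappa^3 .
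\]
Because $\lambda h_n\le1/9$, \eqref{eq:K} gives
\[
\int_{t_n}^{t_{n+1}}K_n(s)\eta(s)^2\dd s\ge e^{-\lambda\tau_n}h_n^3\Big(\frac1{48}-\frac{e^{1/9}-1}{18}\Big)
\ge\frac{e^{-\lambda\tau_n}h_n^3}{100}.
\]
Lemma \ref{lem:local} applies on every step, with $a=c\delta\eta(t_n)$, $\vartheta=c$ and $\Lambda=c$. Hence
\[
\Av_\theta\cE_n\ge\delta\kappa^3h_n^3e^{-\lambda\tau_n}\Big(\frac{\sigma^2\kappa}{8100}-c\delta\Big).
\]
For small enough $c_*$, summing over $n$ proves \eqref{eq:eigen}. On the uniform grid, $\lfloor N/\kappa^2\rfloor\ge N/(2\kappa^2)$ indices satisfy $\tau_n\le\kappa^{-2}$. Since $e^{-1/9}/2\ge1/3$, the last claim follows.
\end{proof}

For $r\ge3$ we need eigenfunctions of high frequency whose derivatives have small operator norms. They come from a random-sign argument of Kahane-Salem-Zygmund type \cite[Chapter 6]{Kahane}, given in Appendix \ref{app:signs}.

\begin{lemma}\label{lem:signs}
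For each $r$ there is $A_r\ge1$ such that the following holds for all $m\ge1$. Let $\Omega_m=\{\omega\in\{-1,1\}^m:\omega_1=1\}$. There are signs $\varsigma_\omega$ for which $\Pi(x)=2^{-m/2}\sum_{\omega\in\Omega_m}\varsigma_\omega\cos\ip\omega x$ satisfies
\[
\sup_{x\in\R^m}\|\nabla^j\Pi(x)\|_\op\le A_r\sqrt{m\ln(1+m)},\qquad j=0,\dots,r.
\]
\end{lemma}

\begin{thm}[Main result: lower bounds with exact drift]\label{thm:lower}
For every $r\ge1$ and $L>0$ there is $c_0=c_0(r,L)>0$ such that, for all $d,N\ge1$:
\begin{enumerate}
\item[(i)] on every grid with $N$ steps, $\mathsf{Err}_r\ge c_0N^{-2}$;
\item[(ii)] on the uniform grid, for $r\in\{1,2\}$, $\mathsf{Err}_r\ge c_0h\min\{1,dh\}^{(r-1)/2}$;
\item[(iii)] on the uniform grid, for $r\ge3$,
\[
\mathsf{Err}_r\ge\frac{c_0\min\{dh^2,h\}}{\sqrt{\ln(1+\min\{d,N\})}} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\delta_0=\delta_0(r,L)\le1/2$ be small, and put $m=\min\{d,N\}$. In each case below, $\sigma^2\kappa$ is bounded below by a positive number depending only on $r$. Also $\delta\le\delta_0$ and $\delta\|\nabla^jv\|_\op\le\delta_0$ for $0\le j\le r$. So, for small $\delta_0$, Lemma \ref{lem:eigen} applies and the chain rule gives $\mu^\theta\in\cG_r(d,L)$. The function $\psi^\theta$ is $4$-Lipschitz, so the left side of \eqref{eq:eigen} is at most $4\,\mathsf{Err}_r$.

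(i) Take $\kappa=1$, $v=\cos(x_1/3)$ and $\delta=\delta_0$. Then $\sigma^2=1/18$. The claim follows from \eqref{eq:eigen} and $\sum_nh_n^3\ge N^{-2}$.

(ii) Take
\[
\kappa^2=N,\qquad v=(mN)^{-1/2}\sum_{i=1}^m\cos(\kappa x_i/3),\qquad\delta=\delta_0(m/N)^{(r-1)/2}.
\]
Then $|v|\le1$, $|\nabla v|\le1$, $\|\nabla^2v\|_\op\le\sqrt{N/m}$ and $\sigma^2=1/18$. Lemma \ref{lem:eigen} gives $4\,\mathsf{Err}_r\ge c_*\delta h/54$. Since $m/N=\min\{1,dh\}$, this is the claim.

(iii) Take
\[
\kappa^2=m,\qquad v(x)=\frac{\Pi(x_1/3,\dots,x_m/3)}{A_r\sqrt{m\ln(1+m)}},\qquad\delta=\delta_0 .
\]
Since $\Av\Pi^2=1/4$, we have $\sigma^2=1/(36A_r^2\ln(1+m))$ and $\sigma^2\kappa\ge1/(36A_r^2)$. Here $\|\nabla^2\psi^\theta\|_\op\le c$. Taylor's formula along an optimal coupling gives
\[
\nu^\theta(\psi^\theta)-\mu^\theta(\psi^\theta)\le\|\nabla\psi^\theta\|_{L^2(\mu^\theta)}\,\mathsf{Err}_r+c\,\mathsf{Err}_r^2 .
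\]
We have $g\le3$ and $|\nabla\psi^\theta|\le4|\nabla v^\theta|$, so $\Av_\theta\|\nabla\psi^\theta\|_{L^2(\mu^\theta)}\le7\sigma$. By Lemma \ref{lem:eigen},
\[
\tfrac13c_*\delta_0\sigma^2mh^2\le7\sigma\,\mathsf{Err}_r+c\,\mathsf{Err}_r^2 .
\]
If $\mathsf{Err}_r\le\sigma$, this gives $\mathsf{Err}_r\ge c_*\delta_0\sigma mh^2/(21+3c)$. Otherwise $\mathsf{Err}_r>\sigma\ge\sigma mh^2$. Since $mh^2=\min\{dh^2,h\}$, the claim follows.
\end{proof}

The targets in this proof satisfy $g\ge1/3$ and $\|\nabla^jg\|_\op\le1$ for $1\le j\le r$. For $r=4$ they meet the conditions of \cite[Proposition 3.2]{LWZ} with constants independent of $d$. So parts (i) and (iii) also hold within the class studied there.

\subsection{The sampler with inexact drift}
When $f$ has no closed form, it is replaced by
\begin{equation}\label{eq:mc}
\widetilde f(t,x)=\frac{\sum_{j=1}^M\nabla g(x+\sqrt{1-t}\,\xi_j)}{\sum_{j=1}^Mg(x+\sqrt{1-t}\,\xi_j)} .
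\end{equation}
The $\xi_j$ are independent standard Gaussian vectors, independent of $W$, and the same vectors are used at every stage. We take $\nabla g=g\nabla\log g$, with a Borel version of $\nabla\log g$ bounded by $L$. This is the gradient form of the estimator in \cite{LWZ}. The gradient-free ratio also displayed there is a different estimator for finite $M$, and we do not treat it.

Let $\widetilde Y_N$ be the output of \eqref{eq:scheme} with $\widetilde f$ in place of $f$. Its law includes the randomness of the $\xi_j$. Wang and Zhang \cite{WZ2} used the $\cO(1/M)$ bias of this ratio to obtain a term $\cO(d/M)$ in total variation, for the Euler sampler with fresh samples at each step. The same bias cancellation is used here.

\begin{thm}[Error bounds with inexact drift]\label{thm:mc}
Parts (i) and (ii) of Theorem \ref{thm:main} hold for $\widetilde Y_N$, with $C/M$ added to the right side. In particular, for $\gamma>2$ and $\mu\in\cG_1(d,L)$,
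\[
\cW_2(\Law(\widetilde Y_N),\mu)\le C(N^{-2}+M^{-1}).
\]
\end{thm}
\begin{proof}
Fix $x$ and $t<1$. Put $z_j=x+\sqrt{1-t}\,\xi_j$, $\varpi_j=g(z_j)/u(t,x)$ and $\zeta_j=\varpi_j(\nabla\log g(z_j)-f(t,x))$. Then $\E_\xi\varpi_j=1$ and $\E_\xi\zeta_j=0$. By \eqref{eq:weight}, their moments of any fixed order are at most $C$. With bars denoting averages over $j$,
\[
\widetilde f-f=\bar\zeta+(1-\bar\varpi)(\widetilde f-f),\qquad|\widetilde f-f|\le2L .
\]
For $p\ge2$, the Marcinkiewicz-Zygmund inequality in Hilbert space bounds the $L^p$ norms of $\bar\zeta$ and $1-\bar\varpi$ by $CM^{-1/2}$. Using the identity once for norms and once for means, we get
\begin{equation}\label{eq:bias}
(\E_\xi|\widetilde f-f|^p)^{1/p}\le CM^{-1/2},\qquad|\E_\xi\widetilde f-f|\le C/M,
\end{equation}
uniformly in $(t,x)$.

Work under $\hP\otimes\PP_\xi$, where $\PP_\xi$ is the law of $(\xi_j)$. Define $\widetilde b$ by \eqref{eq:b} with $\widetilde f$ in place of $f$, and put $\widetilde e=\widetilde b-b$. Then $|\widetilde e|\le9L$. For each fixed path of $X$, \eqref{eq:bias} gives $(\E_\xi|\widetilde e_s|^p)^{1/p}\le CM^{-1/2}$ and $|\E_\xi\widetilde e_s|\le C/M$.

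Let $\widetilde R$ be the stochastic exponential of $\int\ip{\widetilde e}{\mathrm{d}\hW}$. For fixed $(\xi_j)$, Girsanov's theorem and the recursion in Lemma \ref{lem:rep} show that $X_1$ under $\widetilde R_1\hP$ has the conditional law of $\widetilde Y_N$. The moments of $\widetilde R_s$ of any fixed order are at most $C$. So BDG and H\"older's inequality bound the $L^6$ norm of $\widetilde R_s-1$ by $CM^{-1/2}$. Since $\widetilde e$ is piecewise constant in time,
\[
\E_\xi\widetilde R_1-1=\int_0^1\ip{\E_\xi\widetilde e_s}{\mathrm{d}\hW_s}
+\E_\xi\int_0^1(\widetilde R_s-1)\ip{\widetilde e_s}{\mathrm{d}\hW_s}.
\]
By the BDG, Jensen and H\"older inequalities, $\|\E_\xi\widetilde R_1-1\|_{3,\hP}\le C/M$.

Let $\psi$ be bounded and Lipschitz with $\|\nabla\psi\|_{L^2(\mu)}=1$. Then $\psi(X_1)-\mu(\psi)=\int_0^1\ip{G_s}{\mathrm{d}W_s}$ has $L^2(\PP)$ norm at most $C$, by \eqref{eq:phi}. With \eqref{eq:transfer}, this gives
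\[
|\E\psi(\widetilde Y_N)-\E\psi(Y_N)|
=\big|\hE\big[(\E_\xi\widetilde R_1-1)(\psi(X_1)-\mu(\psi))\big]\big|\le C/M .
\]
Add the bounds on $\sum_n|\cE_n|$ from the proof of Theorem \ref{thm:main}, and apply Lemma \ref{lem:peyre}.
\end{proof}

Solving these bounds for $N$ and $M$ gives the cost of the sampler.

\begin{proposition}
Let $\epsilon\in(0,1)$. For $\mu\in\cG_1$, SRKSFS with $\gamma=3$ reaches $\cW_2$-accuracy $\epsilon$ in $\cO(\epsilon^{-1/2})$ steps. For $\mu\in\cG_3$, the uniform grid reaches it in $\cO(\min\{\sqrt{d/\epsilon},\epsilon^{-1}\})$ steps. With the drift \eqref{eq:mc}, $M=\cO(\epsilon^{-1})$ samples suffice in both cases.
\end{proposition}

Table \ref{tab} sets these results beside the earlier ones.

\begin{table}[ht]
\centering\footnotesize
\caption{$\cW_2$ bounds for Schr\"odinger-F\"ollmer samplers. The symbol $\widetilde\cO$ hides logarithms.}\label{tab}
\renewcommand{\arraystretch}{1.3}
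\begin{tabular}{lllll}
\toprule
&Scheme and grid&Error, exact drift&Steps&MC term\\
\midrule
\cite{WZ1}&Euler, uniform&$\cO(dh)$&$\cO(d/\epsilon)$&$\cO(\sqrt{d/M})$\\
\cite{LWZ}&SRKSFS, uniform&$\cO((dh)^{3/2}|\ln h|)$&$\widetilde\cO(d/\epsilon^{2/3})$&$\cO(\sqrt{d/M})$\\
Here, $\cG_2$&SRKSFS, uniform&$\cO(\min\{\sqrt d\,h^{3/2},h\})$&$\cO(d^{1/3}/\epsilon^{2/3})$&$\cO(1/M)$\\
Here, $\cG_3$&SRKSFS, uniform&$\cO(\min\{dh^2,h\})$&$\cO(\sqrt{d/\epsilon})$&$\cO(1/M)$\\
Here, $\cG_1$&SRKSFS, graded&$\cO(N^{-2})$&$\cO(1/\sqrt\epsilon)$&$\cO(1/M)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:end}
The law of SRKSFS converges with order two in the $L^2$-Wasserstein distance. Over log-Lipschitz perturbations of the Gaussian, its worst-case error on the best grid is of exact order $N^{-2}$, uniformly in the dimension. On the uniform grid, the worst-case error for smooth targets is $\min\{dh^2,h\}$ up to a factor $\sqrt{\ln(1+d)}$. We do not know whether this factor can be removed. It also remains to treat targets for which $\nabla\log g$ is unbounded, such as Gaussian mixtures with arbitrary covariances.

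\begin{thebibliography}{99}\small
\bibitem{AJK} A. Alfonsi, B. Jourdain and A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{BB} E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BP} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
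\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, Springer, 1985.
\bibitem{GCS} K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem{GM} E. Gobet and A. Makhlouf. $L_2$-time regularity of BSDEs with irregular terminal functions. \emph{Stochastic Process. Appl.} 120, 2010.
\bibitem{Huang} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu and Y. Liu. Schr\"odinger-F\"ollmer sampler. \emph{IEEE Trans. Inform. Theory} 71, 2025.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
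\bibitem{Ledoux} M. Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{LWZ} H. Lin, X. Wang and X. Zhang. Accelerated Schr\"odinger-F\"ollmer samplers. arXiv:2605.26800.
\bibitem{MT} G. N. Milstein and M. V. Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018. Numbering as in arXiv:1104.4631.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
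\bibitem{WZ1} X. Wang and X. Zhang. Multimodal sampling via Schr\"odinger-F\"ollmer samplers with temperatures. arXiv:2512.23965.
\bibitem{WZ2} X. Wang and X. Zhang. Total variation error bounds for Schr\"odinger-F\"ollmer samplers. arXiv:2611.12447.
\bibitem{WCW} Y. Wu, Y. Chen and Y. Wei. Stochastic Runge-Kutta methods: provable acceleration of diffusion models. arXiv:2410.04760.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}
We use three standard facts about $\xi\sim\mathcal N(0,\mathbf I_d)$.
\begin{enumerate}
\item[(a)] If $F$ is real-valued and $K$-Lipschitz, then $\E e^{p(F(\xi)-\E F(\xi))}\le e^{p^2K^2/2}$ for all real $p$ \cite[Theorem 5.5]{BLM}.
\item[(b)] If $\pi$ is a polynomial of degree at most $i$ and $p\ge2$, then $\|\pi(\xi)\|_p\le c_i\,p^{i/2}\|\pi(\xi)\|_2$ (hypercontractivity, \cite[Chapter 5]{Janson}). Minkowski's inequality in $L^{p/2}$ extends this to vector-valued $\pi$ with the same constant.
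\item[(c)] If $F$ is Lipschitz and vector-valued, $\xi'$ is an independent copy of $\xi$ and $p\ge1$, then $\|F(\xi)-\E F(\xi)\|_p\le\frac\pi2\|\nabla F(\xi)\xi'\|_p$ \cite[Theorem 2.2]{Pisier}. For $p\le2$, Jensen's inequality bounds the right side by $\frac\pi2\|\nabla F(\xi)\|_p$.
\end{enumerate}

\begin{proof}
Fix $x$. Put $Z=x+\sqrt\tau\xi$, $u=u(t,x)$ and $\varpi=g(Z)/u$. Then $\E\varpi=1$ and $P_t\Psi(x)=\E[\varpi\Psi(Z)]$. As a function of $\xi$, $\log\varpi$ is $L\sqrt\tau$-Lipschitz. By (a) and Jensen's inequality, $-L^2\tau/2\le\E\log\varpi\le0$. Using (a) again,
\begin{equation}\label{eq:weight}
\E\varpi^p\le e^{(p^2+|p|)L^2\tau/2},\qquad p\in\R .
\end{equation}
Let $\mathrm{He}_i$ be the Hermite tensor of order $i$. Differentiating the Gaussian kernel gives
\[
\nabla^iQ_\tau(g\Psi)(x)=u\,\tau^{-i/2}\,\E[\varpi\Psi(Z)\otimes\mathrm{He}_i(\xi)].
\]
Choose a unit tensor $A$ whose inner product with this tensor equals its norm. Let $\pi(\xi)$ be the contraction of $A$ with $\mathrm{He}_i(\xi)$. It is a polynomial with values in the range space of $\Psi$. The second moment tensor of $\mathrm{He}_i(\xi)$ is $i!$ times the projection onto symmetric tensors, so $\|\pi(\xi)\|_2^2\le i!$. We obtain
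\begin{equation}\label{eq:dual}
|\nabla^iQ_\tau(g\Psi)(x)|\le u\,\tau^{-i/2}\,\E\big[\varpi|\Psi(Z)||\pi(\xi)|\big].
\end{equation}

Let $q=1+L^2\tau$. Apply Jensen's inequality for the probability weighted by $\varpi$, then the Cauchy-Schwarz inequality, \eqref{eq:weight} and (b):
\[
\E[\varpi|\pi|^2]\le\big(\E[\varpi|\pi|^{2q}]\big)^{1/q}\le(\E\varpi^2)^{1/(2q)}\|\pi\|_{4q}^2\le c\,q^i .
\]
Put $\kappa^2=q/\tau=\tau^{-1}+L^2$. Then \eqref{eq:dual} gives
\begin{equation}\label{eq:num}
|\nabla^iQ_\tau(g\Psi)(x)|\le c\,u\,\kappa^i(P_t|\Psi|^2(x))^{1/2},\qquad|\nabla^iu|\le c\,u\,\kappa^i,
\end{equation}
the second bound being the case $\Psi=1$. Leibniz's rule for $uP_t\Psi=Q_\tau(g\Psi)$ yields
\begin{equation}\label{eq:leibniz}
u\,|\nabla^jP_t\Psi|\le|\nabla^jQ_\tau(g\Psi)|+\sum_{i=1}^j\binom ji|\nabla^iu|\,|\nabla^{j-i}P_t\Psi| .
\end{equation}
Now \eqref{eq:sm1} follows by induction on $j$.

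For \eqref{eq:sm2}, note that subtracting a constant from $\Psi$ changes neither side. Since $x$ is fixed, we may assume $\E\Psi(Z)=0$. By (c), H\"older's inequality and \eqref{eq:weight},
\[
\|\Psi(Z)\|_{4/3}\le c\sqrt\tau\,\|\varpi^{1/2}\nabla\Psi(Z)\|_2\,\|\varpi^{-1/2}\|_4
\le C\sqrt\tau\,(P_t|\nabla\Psi|^2(x))^{1/2}.
\]
The expectation in \eqref{eq:dual} is at most $\|\Psi(Z)\|_{4/3}\|\varpi\|_8\|\pi\|_8$. Thus, for every $i\ge0$,
\[
|\nabla^iQ_\tau(g\Psi)(x)|\le C\,u\,\tau^{(1-i)/2}(P_t|\nabla\Psi|^2(x))^{1/2}.
\]
Also $|\nabla^iu|\le Cu\tau^{-i/2}$ by \eqref{eq:num}. Induction in \eqref{eq:leibniz} at the point $x$ proves \eqref{eq:sm2}.
\end{proof}

\section{Proof of Lemma \ref{lem:signs}}\label{app:signs}
\begin{proof}
In this proof $c_r$ denotes constants depending only on $r$. Choose the signs independently and uniformly. Fix $j\le r$, a point $x$ and unit vectors $y_1,\dots,y_j$. Then $F(x)=\nabla^j\Pi(x)[y_1,\dots,y_j]$ is a Rademacher sum. By the H\"older and Khintchine inequalities, the sum of its squared coefficients is at most
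\[
2^{-m}\sum_{\omega\in\{-1,1\}^m}\prod_{l=1}^j\ip\omega{y_l}^2\le c_r .
\]
By Hoeffding's inequality, $|F(x)|>a$ has probability at most $2e^{-a^2/(2c_r)}$.

Let $x$ range over the grid $\frac{2\pi}{7m}\{0,\dots,7m-1\}^m$. Let each $y_l$ range over a $\frac12$-net of the unit sphere with at most $5^m$ points. Counting all $j\le r$, there are at most $(r+1)(7m)^m5^{rm}$ choices. By a union bound, some choice of signs gives $|F(x)|\le c_r\sqrt{m\ln(1+m)}$ for all of them.

It remains to pass from the nets to all points and directions. Every frequency has coordinates $\pm1$, so $\partial_iF$ is the translate of $F$ by $\pi/2$ in the $i$-th coordinate. Hence $\sup|\partial_iF|=\sup|F|$. Modulo $2\pi$, every point is within $\ell^1$-distance $\pi/7<1/2$ of the grid. So $\sup|F|$ is at most twice the maximum of $|F|$ on the grid. By multilinearity, passing from the net to all unit vectors costs a further factor $2^j$.
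\end{proof}
\end{document}
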